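\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Local evolution equations preserving spectral distributions on the unit interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Cauchy-Stieltjes transforms of the free Jacobi process and of the Nica-Speicher semi-group solve partial differential equations. We determine which equations of this kind preserve probability measures on $[0,1]$. The equation is autonomous, may be fully non linear and of any finite order, and is only assumed to be analytic near infinity. We prove that every probability measure starts a solution made of probability measures if and only if two conditions hold. Firstly, the equation continues analytically and has a prescribed form of order at most two, with leading coefficient $z(1-z)$ times a quadratic polynomial which is non negative on $[0,1]$. Secondly, the positive maximum principle holds at the laws of $yP$ and ${\bf 1}-yP$, where $P$ is a projection and $0\le y\le 1$. For first order equations, the criterion becomes three pointwise inequalities, and the characteristic curves then give the unique solution at all times on the whole complement of $[0,1]$. We deduce that the conservation laws among these first order equations do not increase the Kolmogorov distance, and we parametrize by two operator monotone functions the first order flows which commute with the Nica-Speicher semi-group. A similar classification holds on the unit circle for globally analytic equations.
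\end{abstract}
\maketitle

\section{Introduction and main results}
\subsection{Spectral distributions, transport equations and positivity}
When the size of a matrix-valued process tends to infinity, its eigenvalues often follow a deterministic curve of probability measures $(\mu_t)_{t\ge0}$, and the Cauchy-Stieltjes transform
\[
G_t(z)=\int\frac{\mu_t(dx)}{z-x}
\]
solves a partial differential equation. Two basic examples live on $[0,1]$. The first one is the free Jacobi process $PY_tQY_t^{\star}P$, built from projections $P,Q$ of ranks $\beta,\alpha\in(0,1)$ and from a free unitary Brownian motion $Y$ which is free from them. Its distribution in the compressed space satisfies (\cite{Dem}, \cite{CK})
\begin{equation}\label{Jac}
\partial_tG=\partial_z\left[\big((1-2\beta)z+\beta-\alpha\big)G+\beta z(z-1)G^2\right].
\end{equation}
The second one is the Nica-Speicher semi-group $(N_t)_{t\ge0}$ of \cite{NS}. It sends the law of an operator to that of its compression by a free projection of rank $e^{-t}$, and it obeys (see \cite{ST})
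\begin{equation}\label{NSeq}
\partial_tG=G+\frac{\partial_zG}{G}.
\end{equation}
Demni and Hamdi \cite{DH} integrated the characteristic curves of \eqref{Jac} near infinity when $\alpha=\beta$. They also related two instances of \eqref{Jac} through a quadratic change of variable, and asked for a dynamical analogue of the Nica-Speicher semi-group. Subordination results for \eqref{Jac} were obtained in \cite{CK}, \cite{IU} and \cite{Ham}, and related dynamics are studied in \cite{AV} and \cite{ADG}.

In these examples, the solution is known to be a probability measure because an operator or a particle system stands behind it. The equation does not display this fact. For instance, we shall see that \eqref{Jac} with $\alpha=\beta>1/2$ destroys the positivity of some initial data. This suggests the following question: which equations for $G$ preserve probability measures?

For linear evolutions of measures, the answer is Courr\`ege's description of the operators satisfying the positive maximum principle (\cite{Cou}). In particular, the local ones have order at most two (see also \cite{Paw}). In non commutative probability, answers are known for equations of special shapes. These are the L\'evy-Khintchine formulas for the free (\cite{BV1}), Boolean (\cite{SW}) and rectangular (\cite{BG}) convolutions, and the Berkson-Porta formula (\cite{BP}), which governs the monotone case. At finite degree, Borcea and Br\"and\'en \cite{BB} classified the linear operators preserving real-rooted polynomials, and listed the case of roots in an interval as an open problem. We are not aware of an earlier classification of non linear equations for $G$ in which the shape of the equation is not fixed in advance.

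\subsection{Contribution and main results}
Let $\Pb$ be the set of probability measures on $[0,1]$ and let $D=(\C\cup\{\infty\})\setminus[0,1]$. As the unknown function, we use the self-energy of \cite{SW}:
\[
K_\mu(z):=z-\frac{1}{G_\mu(z)},\qquad z\in D.
\]
It is holomorphic at infinity, where it equals the mean of $\mu$. We differentiate by means of $\Dd:=z(z-1)\partial_z$, which has neither zeros nor poles in $D$.

A \emph{local equation} of order at most $n$ is an equation
\begin{equation}\label{Eq}
\partial_tK=\Phi[K]:=\Phi(z,K,\Dd K,\dots,\Dd^nK),
\end{equation}
where $\Phi$ is holomorphic near the compact set $\{(z,K_\mu,\dots,\Dd^nK_\mu)_{|z=\infty}:\mu\in\Pb\}$ and is real at real points. Thus \eqref{Eq} makes sense at first only for large $z$, where it is a differential system for the moments. Both \eqref{Jac} and \eqref{NSeq} are of this type. We call \eqref{Eq} \emph{admissible} if every $\mu\in\Pb$ is the initial value of a weakly continuous curve $(\mu_t)_{t\ge0}$ in $\Pb$ which solves it for large $z$.

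Since $\partial_tG=G^2\partial_tK$, the derivative that \eqref{Eq} prescribes for $\int q\,d\mu$, where $q$ is a polynomial, is the following integral over a large circle:
\[
X_\mu(q):=\frac{1}{2i\pi}\oint q(z)\,G_\mu(z)^2\,\Phi[K_\mu](z)\,dz.
\]
The \emph{positive maximum principle} holds at $\mu$ if $X_\mu(q)\ge0$ whenever $q\ge0$ on $[0,1]$ and $\int q\,d\mu=0$. Finally, set
\[
\Omega:=\{(z,K_\mu(z)):z\in D,\ \mu\in\Pb\}.
\]
The fibre of $\Omega$ over a real point is $[0,1]$. Over a non real point $z$, it is the closed lens bounded by $[0,1]$ and by the arc $y\mapsto yz/(z-1+y)$, $0\le y\le1$. The segment comes from the Dirac masses and the arc from the laws of projections.

\begin{teo}\label{Th1}
A local equation of any finite order is admissible if and only if the two following conditions hold.
\begin{enumerate}
\item It has the form
\begin{equation}\label{Form}
\partial_tK=\frac{\varrho(z)}{z(1-z)}\,\Dd^2K+\Phi_2(z,K)(\Dd K)^2+\Phi_1(z,K)\,\Dd K+\Phi_0(z,K),
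\end{equation}
where $\varrho$ is a polynomial of degree at most two, non negative on $[0,1]$, and $\Phi_0,\Phi_1,\Phi_2$ extend holomorphically to a neighborhood of $\Omega$.
\item The positive maximum principle holds at every $\mu\in\Pb$ carried by a set $\{0,y\}$ or $\{y,1\}$, $y\in[0,1]$.
\end{enumerate}
Moreover, if the equation is admissible and $\varrho=0$, then $\Phi_2=0$.
\end{teo}

Positivity alone therefore forces the analytic continuation of the equation, bounds its order and its non linearity, and makes the coefficient of $\partial_z^2K$ equal to $z(1-z)\varrho(z)$. What remains is a test on the laws of $yP$ and ${\bf 1}-yP$. The order two does occur, as shown by the forward equations of the classical Jacobi diffusions:
\[
\partial_tG=\partial_z^2[z(1-z)G]-\partial_z[(\gamma_0(1-z)-\gamma_1z)G],\qquad\gamma_0,\gamma_1\ge0.
\]
We do not address the uniqueness of solutions in order two.

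By the last assertion of Theorem \ref{Th1}, an admissible first order equation is a transport equation
\begin{equation}\label{Tr}
\partial_tK+U(z,K)\,\Dd K=V(z,K).
\end{equation}
Its characteristic curves are the solutions of
\begin{equation}\label{Char}
\dot z=z(z-1)U(z,w),\qquad\dot w=V(z,w).
\end{equation}

\begin{teo}\label{Th2}
A local equation \eqref{Tr} is admissible if and only if $U,V$ extend holomorphically to a neighborhood of $\Omega$ and satisfy, for $\Im z>0$ and $y\in(0,1)$:
\begin{enumerate}
\item[(I)] $\Im U(z,w)\ge0$ whenever $(z,w)\in\Omega$;
\item[(II)] $\Im V(z,y)\le0$;
\item[(III)] $\displaystyle\Im\left[U(z,w)+\frac{V(z,w)}{w(1-w)}\right]\ge0$ at $\displaystyle w=\frac{yz}{z-1+y}$.
\end{enumerate}
In this case, the solution issued from $\mu\in\Pb$ is unique and is obtained as follows. Let $(z_t,w_t)$ be the characteristic curve issued from $(z_0,K_\mu(z_0))$, and let $D_t$ be the set of those $z_0\in D$ for which it exists up to time $t$. Then $z_0\mapsto z_t$ maps $D_t$ conformally onto $D$, and $K_{\mu_t}(z_t)=w_t$.
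\end{teo}

The next statement gives an analogue, for all admissible conservation laws, of inequalities proved by Bercovici and Voiculescu for free convolutions (\cite{BV2}).

\begin{cor}\label{Cor1}
Assume that $\partial_tG=\partial_z[H(z,K)]$ is admissible, where $H$ is holomorphic near $\{\infty\}\times[0,1]$ and real at real points. Then, for any two solutions, the function
\[
t\mapsto\sup_{x\in\R}\,\big[\mu_t((x,\infty))-\tilde\mu_t((x,\infty))\big]
\]
is non increasing. In particular, the flow preserves the stochastic order and does not increase the Kolmogorov distance.
\end{cor}

One way to ask for a dynamical Nica-Speicher semi-group is to look for the dynamics which are compatible with all free compressions. Theorem \ref{Th2} settles this version of the question for first order equations.

\begin{teo}\label{Th3}
The admissible first order equations whose flows commute with $(N_t)_{t\ge0}$ are exactly those with characteristic curves
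\begin{equation}\label{Comm}
\dot z=(1-z)A(w)-zB(w),\qquad\dot w=(1-w)A(w)-wB(w),
\end{equation}
where $A,B$ are holomorphic near $[0,1]$ and non negative on it, and where $A$ and $-B$ extend holomorphically to the upper half-plane with non negative imaginary parts.
\end{teo}

By L\"owner's theorem, the last condition says that $A$ and $-B$ are operator monotone. The Nica-Speicher semi-group itself corresponds to $A(w)=w$ and $B(w)=1-w$.

The proof of Theorem \ref{Th1} relies on coordinates in which $\Omega$ becomes a tube over a triangle and $\Pb$ acquires a two-dimensional group of translations. Averaging over this group replaces an equation with no boundary regularity by one with entire coefficients. We also use three known ideas: Nagumo's tangency criterion (\cite{Nag}, \cite{Bre}), the Bernstein-Siciak argument for separately analytic functions (\cite{Sic}), and a degree count for images of graphs, as for the crossed mappings of \cite{HO}.

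The plan is the following. Section 2 introduces the coordinates and rewrites the maximum principle in them. Sections 3 and 4 prove the two implications of Theorem \ref{Th1}. Section 5 contains the proofs of Theorem \ref{Th2} and Corollary \ref{Cor1}, and returns to the free Jacobi process. Theorem \ref{Th3} is proved in Section 6, and the last section treats the unit circle.

\section{The positive maximum principle}
\subsection{Reminder}
We write $\C^+$ for the upper half-plane and $d(z)$ for the distance from $z$ to $[0,1]$. A function is \emph{symmetric} if it commutes with complex conjugation. The letter $C$ stands for constants which may change from line to line.

Let $I\subset\R$ be an open interval and let $h$ be holomorphic in the upper half of a neighborhood of $I$. We say that $h$ is \emph{Pick over} $I$ if $\liminf\Im h\ge0$ at every point of $I$. By the Herglotz theorem and Schwarz reflection, this means that near each point of $I$,
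\[
h(z)=h_0(z)+\int\frac{\nu(dx)}{x-z},
\]
where $\nu$ is a finite positive measure and $h_0$ is symmetric and holomorphic across $I$. This property is therefore stable under multiplication by positive real-analytic functions, and under real-analytic changes of variable with positive derivative. Note also that if $h$ is meromorphic at a real point and $\Im h$ is bounded below in an upper half-disc around it, then the pole is at most simple and the residue is real and non positive.

A holomorphic function $K$ on $D$ is of the form $K_\mu$, $\mu\in\Pb$, if and only if
\begin{equation}\label{CharK}
\Im K\le0\ \text{ on }\C^+,\qquad K(D\cap\R)\subset[0,1].
\end{equation}
Indeed, $\Im(1/G_\mu)\ge\Im z$ on $\C^+$, and for real $z\in D$ the number $K_\mu(z)$ is the mean of the measure $|z-x|^{-1}\mu(dx)$ after normalization. Conversely, \eqref{CharK} makes $1/(z-K)$ a Cauchy-Stieltjes transform which is holomorphic off $[0,1]$. The Nevanlinna representation of $K_\mu$ gives $|K_\mu|\le1+1/d$.

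\subsection{Admissibility and growth}
By compactness of $\Pb$, there is $R>1$ such that $\Phi[K_\mu]$ is holomorphic on $|z|\ge R$, uniformly bounded there, and continuous in $\mu$.

\begin{lem}\label{Via}
A local equation is admissible if and only if the positive maximum principle holds at every finitely supported $\mu\in\Pb$.
\end{lem}
\begin{proof}
If $q\ge0$ and $\int q\,d\mu_0=0$, then $t\mapsto\int q\,d\mu_t$ is minimal at $t=0$. This proves necessity.

Conversely, embed $\Pb$ as a compact convex subset of $\ell^2$ through $\mu\mapsto((2R)^{-j}\int x^jd\mu)_{j\ge0}$. Then $X$ is a continuous map from $\Pb$ to $\ell^2$. A continuous linear form is given by a power series $q$ converging in $|z|<2R$. Suppose that it attains its minimum over $\Pb$ at $\mu$. As $X_\mu(1)=0$, we may assume that $q\ge0$ on $[0,1]$ and $\int q\,d\mu=0$. If $q\ne0$, then $\mu$ is finitely supported. Factoring out the zeros of $q$ in $[0,1]$, we approximate $q$ on $|z|\le R$ by polynomials with the same two properties. Hence $X_\mu(q)\ge0$.

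By the Hahn-Banach theorem, $X_\mu$ lies in the closure of $\R_+(\Pb-\mu)$. By convexity, the continuous functions $\mu\mapsto h^{-1}\mathrm{dist}(\mu+hX_\mu,\Pb)$ then decrease to zero as $h\downarrow0$, and the convergence is uniform by Dini's theorem. Define $\mu_{(j+1)h}$ as the point of $\Pb$ closest to $\mu_{jh}+hX_{\mu_{jh}}$, and interpolate linearly. These curves lie in $\Pb$ and are uniformly Lipschitz. Any limit point as $h\to0$ is a solution.
\end{proof}

For a finitely supported $\mu$, let $q_\mu$ be the product of the factors $(x-x_i)^2$ over the atoms $x_i\in(0,1)$, times $x$ if $0$ is an atom, and times $1-x$ if $1$ is an atom. The maximum principle at $\mu$ says that $r\mapsto X_\mu(q_\mu r)$ is the integral against a positive measure $\nu$ on $[0,1]$. Equivalently,
\begin{equation}\label{Rep}
q_\mu G_\mu^2\,\Phi[K_\mu](z)=\text{a real polynomial}+\int\frac{\nu(dx)}{z-x}.
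\end{equation}

\begin{lem}\label{Gro}
If $\mu$ is carried by at most $N$ points and the maximum principle holds at $\mu$, then $\Phi[K_\mu]$ extends holomorphically to $D$ and $|\Phi[K_\mu]|\le C(1+1/d)^C$, where $C$ depends only on $N$ and $\Phi$.
\end{lem}
\begin{proof}
The polynomial in \eqref{Rep} and the mass of $\nu$ are controlled by the values of the left-hand side on $|z|=R$. It remains to use $|q_\mu|\ge d^{\deg q_\mu}$ and $|1/G_\mu|\le|z|+1+1/d$ in $|z|\le R$.
\end{proof}

\subsection{Logarithmic coordinates}
Set
\[
s=e^\sigma=\frac{z-1}{z},\qquad e^a=\frac{1-w}{w}.
\]
The variable $\sigma$ maps $D$ conformally onto the strip $\Sigma=\{|\Im\sigma|<\pi\}$, sends $\C^+$ to its upper half and $\infty$ to $0$, and $\Dd=\partial_\sigma$. We pass freely between $z$, $s$ and $\sigma$. A prime always denotes $\partial_\sigma$. For $\mu\ne\delta_0,\delta_1$, put $a_\mu=\log[(1-K_\mu)/K_\mu]$. By \eqref{CharK} and Stieltjes inversion, $\mu\mapsto a_\mu$ is a bijection onto the set $\E$ of symmetric holomorphic functions on $D$ such that $0\le\Im a\le\pi$ on $\C^+$. These are the functions
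\begin{equation}\label{xi}
a(z)=c+\int_0^1\frac{\xi(x)\,dx}{x-z},\qquad c\in\R,\quad0\le\xi\le1.
\end{equation}
The choice $\xi=0$ gives the Dirac masses, and $\xi=1$ gives $a=\sigma+c$, that is, the laws of projections. In particular,
\begin{equation}\label{Tube}
0\le\Im a\le\Im\sigma<\pi\qquad\text{on }\C^+.
\end{equation}
Taking $\xi$ constant, we see that \eqref{Tube} describes $\Omega$ over $\C^+$, apart from the points $w=0,1$. Formula \eqref{xi} also shows that
\begin{equation}\label{Pert}
\theta\sigma+c+h\in\E\quad\text{if }h\text{ is symmetric, holomorphic on }\Sigma\text{ and }|h|\le\pi\min(\theta,1-\theta).
\end{equation}
The set $\E$ is invariant under $a\mapsto\sigma-a$, under $a\mapsto-a(-\,\cdot)$, which is the reflection $x\mapsto1-x$, and under the \emph{translations}
\[
a_{u,v}(\sigma):=a(\sigma-u)+v,\qquad(u,v)\in\R^2.
\]
In these coordinates, \eqref{Eq} reads
\[
\partial_ta=\Psi[a]=\Psi(\sigma,a,a',\dots,a^{(n)}),\qquad\Psi[a]=-(2+e^a+e^{-a})\,\Phi[K].
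\]

We call $a=a_\mu$ \emph{finite} if $\mu$ is finitely supported. Equivalently, $e^a$ is rational, or $\xi$ is the indicator function of finitely many intervals. Their endpoints in $(0,1)$ are the \emph{jumps} of $a$. Translations preserve the number of atoms and the number of jumps. The derivative of $a$ with respect to a jump $x_i$ is $\pm1/(z-x_i)$, so a Vandermonde determinant gives:
\begin{enumerate}
\item[(J)] At a real point (possibly $\infty$) where $a$ is holomorphic and real, moving $n$ jumps and the constant $c$ moves the $n$-jet of $a$ over an open subset of $\R^{n+1}$.
\end{enumerate}
Let $\pi_a=\pm\prod(z-x_i)$ be the product over the jumps, with the sign which makes it positive where $\xi=0$ and negative where $\xi=1$. Let $\T_a$ be the convex cone of symmetric holomorphic functions $g$ on $D$ such that $\pi_ag$ is Pick over $\R$. By the minimum principle for harmonic functions, this means that
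\begin{equation}\label{Cone}
\pi_a(z)g(z)=\ell(z)+\int_0^1\frac{\nu(dx)}{x-z},
\end{equation}
with $\nu\ge0$ and $\ell$ a real polynomial of degree at most $\deg\pi_a$.

\begin{lem}\label{Tan}
Let $a=a_\mu$ be finite.
\begin{enumerate}
\item The maximum principle holds at $\mu$ if and only if $\Psi[a]$ extends to an element of $\T_a$.
\item $g\in\T_{a_{u,v}}$ if and only if $g(\cdot+u)\in\T_a$. Also $\T_{\sigma-a}=-\T_a$.
\item The cone $\T_a$ is closed for the convergence of each Taylor coefficient at $\sigma=0$.
\item $a$ has at most one jump if and only if $\mu$ is carried by a set $\{0,y\}$ or $\{y,1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
The functions $KG$ and $(1-K)G$ are the Cauchy-Stieltjes transforms of $x\mu(dx)$ and $(1-x)\mu(dx)$. The zeros of each one are simple and interlace with its poles. They have no common zero, since their sum is $G$ and $KG=zG-1$. As their quotient is $e^{-a}$, these zeros are the jumps of $a$, and counting them gives (4). Moreover, the polynomial $q_\mu G^2K(1-K)$ has exactly these zeros and has the sign of $e^a$ on $(0,1)$. It is thus a positive multiple of $\pi_a$, so that \eqref{Rep} is \eqref{Cone} for $g=\Psi[a]$. This proves (1).

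A real translation of $\sigma$ is a real M\"obius map preserving $\C^+$ and $[0,1]$, and it carries the jumps of $a$ to those of $a_{u,v}$. The map $a\mapsto\sigma-a$ replaces $\xi$ by $1-\xi$. This gives (2). Finally, the positivity of $\nu$ in \eqref{Cone} is a family of inequalities between its moments, each of which involves finitely many Taylor coefficients of $g$.
\end{proof}

\section{Reduction to order two: necessity in Theorem \ref{Th1}}
In this section the equation is admissible, so condition (2) of the theorem holds by Lemma \ref{Via}. We first continue $\Phi$ analytically and show that it is a polynomial in the derivatives. We then regularize it, bound its degree, and identify the leading coefficient.

\subsection{Analytic continuation}
\begin{lem}\label{Ber}
Let $E\subset\R^p$ be a compact convex polytope with non empty interior, and let $W$ be a complex neighborhood of $E$. Let $F$ be holomorphic and bounded on $W\times\{R'<|z|\le\infty\}$. Assume that the functions $F(e,\cdot)$, $e\in E$, extend to a locally bounded family of holomorphic functions on $D$. Then $F$ extends holomorphically to a neighborhood of $E\times D$. This neighborhood and local bounds for the extension depend only on $E,W,R'$ and on the assumed bounds.
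\end{lem}
\begin{proof}
The function $\psi=\tanh(\sigma/4)$ maps $D$ conformally onto the unit disc. Write $F=\sum_jf_j(e)\psi^j$. Then $|f_j|\le Cr_0^{-j}$ on $W$ for some $r_0>0$, and $|f_j|\le C_rr^{-j}$ on $E$ for every $r<1$. Each point of $E$ is a vertex of a small parallelepiped contained in $E$. Applying the two-constants theorem for a slit disc in each variable, we find for every $\theta\in(0,1)$ a neighborhood $W_\theta$ of $E$ on which $|f|\le\|f\|_E^{1-\theta}\|f\|_W^\theta$ for all $f$ holomorphic on $W$. The series therefore converges on $W_\theta\times\{|\psi|<r^{1-\theta}r_0^\theta\}$.
\end{proof}

Let $\mathcal J$ be the connected set of all jets $(z,K_\mu(z),\dots,\Dd^nK_\mu(z))$, $z\in D$, $\mu\in\Pb$.

\begin{pro}\label{Cont}
$\Phi$ extends holomorphically to a neighborhood of $\mathcal J$, and $|\Phi|\le C(1+1/d)^C$ on $\mathcal J$.
\end{pro}
\begin{proof}
We use the jets of
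\[
L_\mu(z):=\frac{zK_\mu(z)}{z-K_\mu(z)}=\int\frac{xz}{z-x}\,\mu(dx),
\]
which correspond biholomorphically to those of $K_\mu$ and are affine in $\mu$. By Carath\'eodory's theorem, every point of $\mathcal J$ comes from a measure carried by $2n+3$ points. The bound will thus follow from Lemma \ref{Gro}.

Parametrize measures with $N$ nodes by the polytope $E_N$ of their nodes and weights, zero weights being allowed. By Lemmas \ref{Gro} and \ref{Ber}, $F(e,z):=\Phi[K_e](z)$ is holomorphic near $E_N\times D$. Let $j(e,z)=(z,j_0,\dots,j_n)$ be the jet of $L_e$ at $z$. This map is a submersion whenever $e$ has $n+2$ distinct nodes $x_i$. Indeed, a non trivial variation of their weights changes $L_e$ by $z^2p(z)/\prod(z-x_i)$ with $p\ne0$ and $\deg p\le n$, and this function has no zero of order $n+1$ in $D$.

The identity $dF\wedge d\sigma\wedge dj_0\wedge\dots\wedge dj_n=0$ holds for large $z$, hence near $E_N\times D$. At each point where $j$ is a submersion, we therefore have $F=\Phi_{e,z}\circ j$ for a unique holomorphic germ $\Phi_{e,z}$. Adding nodes of zero weight does not change this germ. If two measures have the same jet at $z$, we place them on a common set of nodes. The segment joining them stays in the fibre of $j$, and the germ is locally constant along it. So $\Phi_{e,z}$ depends only on $j(e,z)$.

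Finally, a convergent sequence in $\mathcal J$ can be lifted to $E_{3n+5}\times D$, with $n+2$ fixed distinct nodes, and the lift has a convergent subsequence. Hence these germs fit together locally. They form a section over $\mathcal J$ of the sheaf of holomorphic functions, and such a section extends to a neighborhood.
\end{proof}

\subsection{Polynomial dependence on the derivatives}
\begin{pro}\label{Poly}
$\Phi$ is a polynomial in $\Dd K,\dots,\Dd^nK$ whose coefficients are holomorphic near $\Omega$. Every coefficient $c(\sigma,a)$ of the corresponding polynomial $\Psi$ satisfies
\begin{equation}\label{Exp}
|c(\sigma,a)|\le Ce^{C|\sigma|+|a|},\qquad(\sigma,a)\in\R^2.
\end{equation}
\end{pro}
\begin{proof}
Let $\sigma_0\in\Sigma$ be close to $i\pi$ and set $\delta=\pi-\Im\sigma_0$. We claim that there is $\kappa>0$, independent of $\sigma_0$, such that every jet at $\sigma_0$ with $|h|\le\kappa$ and $|h^{(k)}|\le\kappa/\delta$, $1\le k\le n$, is the jet of a symmetric function bounded by $\pi/2$ on $\Sigma$.

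To see this, let $\phi$ map $\Sigma$ conformally onto the unit disc with $\phi(\sigma_0)=0$. Then $|\phi(\overline{\sigma_0})|\ge1/2$, and the derivatives of $\phi^{-1}$ at $0$ are $O(\delta)$ by Koebe's estimates. In the coordinate $\phi$, the prescribed jet is thus $O(\kappa)$. Hermite interpolation gives a polynomial $p$ of size $O(\kappa)$ on the disc which has this jet at $0$ and a zero of order $n+1$ at $\phi(\overline{\sigma_0})$. We take $h(\sigma)=p(\phi(\sigma))+\overline{p(\phi(\overline\sigma))}$.

By \eqref{Pert} with $\theta=1/2$ and Proposition \ref{Cont}, for $(\sigma_0,a_0)$ near $(i\pi,i\pi/2)$ the function $\Psi(\sigma_0,a_0,\cdot)$ is holomorphic and bounded by $C\delta^{-C}$ on the polydisc of radius $\kappa/\delta$ centered at $(1/2,0,\dots,0)$. Its Taylor coefficients of degree larger than $C$ tend uniformly to zero with $\delta$. Being holomorphic in $\sigma_0$, they vanish. Hence all the derivatives of $\Phi$ of some fixed order in its last $n$ variables vanish on an open set, and therefore near $\mathcal J$. The coefficients of the resulting polynomials are locally constant, as germs, along the fibres of the proper map $\mathcal J\to\Omega$. These fibres are convex in terms of $L_\mu$, so the coefficients are holomorphic functions near $\Omega$.

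By (J), there are finitely many finite functions with $a(0)=0$ whose jets at $\sigma=0$ determine, by interpolation, any polynomial of the degree of $\Psi$. Lemma \ref{Gro} applied to their translates gives \eqref{Exp}.
\end{proof}

\subsection{Gaussian averaging}
Let $\gamma_\eps$ be the centered Gaussian density on $\R^2$ with covariance $\eps I$. Define $\Psi^\eps$ by replacing each coefficient $c$ of $\Psi$ with
\[
c^\eps(\sigma,a):=\iint_{\R^2}c(u,v)\,\gamma_\eps(u-\sigma,v-a)\,du\,dv.
\]
This is an entire function on $\C^2$, real on $\R^2$. When the imaginary parts stay bounded, it is $O(e^{C|\Re\sigma|+|\Re a|})$ with the exponent $C$ of \eqref{Exp}. As $\eps\to0$, $c^\eps$ converges to $c$ with all its derivatives, locally uniformly on $\R^2$. The following lemma does not use admissibility.

\begin{lem}\label{Ave}
Let $\Phi$ be a polynomial in the derivatives, with coefficients holomorphic near $\Omega$, and assume \eqref{Exp}. If the maximum principle holds at all the translates of a finite $a$, then $\Psi^\eps[a]\in\T_a$.
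\end{lem}
\begin{proof}
For real $\sigma$,
\[
\Psi^\eps[a](\sigma)=\iint\Psi[a_{u,v}](\sigma+u)\,\gamma_\eps(u,v)\,du\,dv.
\]
By Lemma \ref{Gro}, $\Psi[a_{u,v}](\sigma+u)=O(e^{C|u|+|v|})$ locally uniformly in $\sigma\in\Sigma$. Both sides are thus holomorphic and agree on $\Sigma$. We conclude by Lemma \ref{Tan}.
\end{proof}

\subsection{Inserting two close jumps}\label{Blow}
Fix $\eps>0$. Let $a$ be finite, with $\xi=0$ near some $x_0\in(0,1)$. Continued from $\C^+$, both $\sigma$ and $a$ are holomorphic near $x_0$, so we may write
\[
\Psi^\eps[a]=F[a]=F(z,a,\partial_za,\dots,\partial_z^na),
\]
where $F$ is a polynomial in its last $n$ variables with holomorphic coefficients. Put $a_k=\partial_z^ka(x_0)$. By (J), the points $(x_0,a_0,\dots,a_n)$ so obtained cover an open subset of $\R^{n+2}$. A derivative of $F$ which vanishes at all of them vanishes identically.

Adding the indicator function of $[x_0-\eta,x_0+\eta]$ to $\xi$ produces the finite function
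\[
a^\eta=a+\log\frac{z-x_0-\eta}{z-x_0+\eta}.
\]
We only use two of its properties, the second of which comes from Lemma \ref{Ave}.
\begin{enumerate}
\item[(A)] If $z=x_0+\delta\zeta$ and $\eta=o(\delta)$, then $\partial_z^k(a^\eta-a)=\eta\delta^{-k-1}(\kappa_k\zeta^{-k-1}+o(1))$ locally uniformly in $\zeta\ne0$, where $\kappa_k=2(-1)^{k+1}k!$.
\item[(B)] The product of $F[a^\eta]$ with a monic quadratic polynomial whose roots are $x_0+O(\eta)$ is holomorphic in a fixed upper half-disc centered at $x_0$, and is Pick over its diameter.
\end{enumerate}
Let $\delta\to0$, and suppose that for some $\eta=o(\delta)$ and some factors $\rho>0$, the functions $\rho F[a^\eta](x_0+\delta\zeta)$ converge to a polynomial $h$ in $1/\zeta$, locally uniformly in $\zeta\ne0$. Multiply them by the quadratic polynomials of (B), divided by $\delta^2$. The products are uniformly bounded on the upper unit half-circle. By (B) and the minimum principle, their imaginary parts are uniformly bounded below in the half-disc, and so is $\Im(\zeta^2h)$. Consequently,
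\begin{equation}\label{Deg}
h\text{ has degree at most }3\text{ in }1/\zeta,\text{ and its coefficient of }\zeta^{-3}\text{ is real and non positive.}
\end{equation}
We now make three choices of $\eta$ and $\rho$.
\begin{itemize}
\item $\eta=\delta^{n+1}$ and $\rho=1$. Then $h=F(x_0,a_0,\dots,a_{n-1},a_n+\kappa_n\zeta^{-n-1})$. So $F$ does not depend on its last variable if $n\ge3$, and is affine in it if $n=1$ or $n=2$. By descending induction, $F=F_1(z,a_0,a_1)a_2+F_0(z,a_0,a_1)$. If $F_1=0$, the case $n=1$ shows that $F_0$ is affine in $a_1$.
\item $\eta=\delta^2$ and $\rho=\delta$. Then $h=-4\zeta^{-3}F_1(x_0,a_0,a_1+2\zeta^{-2})$. So $F_1$ does not depend on $a_1$, and $F_1(x_0,a_0)\ge0$.
\item Suppose that $F_0$ has degree $m\ge3$ in $a_1$, and take $\eta=\delta^{5/4}$ and $\rho=\delta^{3m/4}$. The second derivative is $O(\delta^{-7/4})$ and does not contribute. Then $h$ is the leading coefficient of $F_0$ times $2^m\zeta^{-2m}$, which contradicts \eqref{Deg}.
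\end{itemize}
The resulting form is preserved by changes of the variable and of the unknown function. Letting $\eps\to0$, we obtain
\begin{equation}\label{PsiForm}
\Psi[a]=\lambda(\sigma,a)\,a''+c_2(\sigma,a)\,a'^2+c_1(\sigma,a)\,a'+c_0(\sigma,a),
\end{equation}
with $c_2=0$ if $\lambda=0$. The equation for $K$ has the same form, with the same $\lambda$, and
\begin{equation}\label{c2}
c_2=-(1-2w)\lambda-w(1-w)\Phi_2,\qquad w=\frac{1}{1+e^a}.
\end{equation}

\subsection{The leading coefficient}
The second choice above shows that $\lambda^\eps\ge0$ on $\R^2+i(\pi,0)$. Replacing $a$ by $\sigma-a$, we get the same on $\R^2+i(\pi,\pi)$. As $\lambda^\eps$ is also real on $\R^2$, Schwarz reflection shows that it is $2i\pi$-periodic in each variable. By its growth, it is a Laurent polynomial in $s$ and $e^a$, of degree bounded independently of $\eps$. Hence so is $\lambda$. For fixed real $\sigma$, $\lambda$ is bounded in $a\in\R$, because it is a coefficient of $\Phi$. So $\lambda=\lambda(s)$ is a real Laurent polynomial, non negative for $s<0$.

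It remains to see that its poles at $s=0$ and $s=\infty$ are at most simple, for then $\varrho=z(1-z)\lambda$ is as in Theorem \ref{Th1}. By reflection, we only consider $s=0$.

Let $g_\eta=\Psi[c+\log(s/(s+\eta))]$, where $c\in\R$. The function inside the brackets has one jump, at $x_\eta=1/(1+\eta)$, and tends to $c$ as $\eta\to0$. Let $\ell_\eta,\nu_\eta$ represent $(x_\eta-z)g_\eta$ as in \eqref{Cone}, and let $\nu_0$ be the measure representing $\Psi[c]$. Since $g_\eta\to\Psi[c]$ near infinity, $\ell_\eta$ stays bounded and $\nu_\eta$ converges weakly to $(1-x)\nu_0$, which has no atom at $1$. It follows that $g_\eta=o(\eta^{-2})$ at $s=\zeta\eta$, for each fixed $\zeta>0$. At this point, the first and second derivatives of our function are $p=1/(1+\zeta)$ and $-p(1-p)$. Therefore, for all $a_0\in\R$ and $p\in(0,1)$,
\begin{equation}\label{Small}
\Psi\big(\sigma,a_0,p,-p(1-p)\big)=o(s^{-2}),\qquad s\to0^+.
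\end{equation}

Assume that $\lambda\sim\lambda_ms^{-m}$ at $s=0$, with $m\ge2$ and $\lambda_m\ne0$. Take $a=\log(1+s)$, for which $a'=p=s/(1+s)$ and $a''=p(1-p)$. By Lemma \ref{Tan}, the functions $\eta^m\Psi(\sigma+\log\eta,a,a',a'')$ belong to $\T_a$. By \eqref{Small}, they converge for every $s>0$, as $\eta\to0$, to
\[
g=\frac{2\lambda_ms^{1-m}}{(1+s)^2}.
\]
In their representations \eqref{Cone} we have $\deg\ell\le1$. A second divided difference at three points $z>1$ bounds the masses of the measures, and the polynomials are then bounded too. By compactness, $g\in\T_a$. So $2\lambda_ms^{1-m}/(1+s)$ is Pick near $s=0$ and near $s=-1$. The first point forces $m=2$ and $\lambda_2<0$, and the residue at the second one is then positive. This contradiction ends the proof of necessity and of the last assertion of Theorem \ref{Th1}.

\section{Testing on projections: end of the proof of Theorem \ref{Th1}}
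Assume conditions (1) and (2). Then \eqref{PsiForm} and \eqref{c2} hold, and $\lambda$ is a real linear combination of $s^{-1},1,s$. Call \emph{test function} a finite function with at most one jump. The set of test functions is invariant under translations, and by Lemma \ref{Tan} the maximum principle holds on it. The three test functions $\log(1+js)$, $j=0,1,2$, have distinct slopes at $\sigma=0$, so Lemma \ref{Gro} applied to their translates gives \eqref{Exp}. By Lemma \ref{Ave},
\begin{equation}\label{Test}
\Psi^\eps[\tilde a]\in\T_{\tilde a}\quad\text{for every test function }\tilde a.
\end{equation}
Let $a$ be finite with at least two jumps. We prove that $h:=\pi_a\Psi^\eps[a]$ is Pick over $\R$ by comparing $a$, near each point of $[0,1]$, with a test function.

\subsection{Ordinary points}
Let $x\in(0,1)$ not be a jump. Then $h$ is holomorphic across $x$, and $a',a''$ are real there. Differentiating \eqref{xi} for $a$ and for $\sigma-a$, we find $a'<0$ if $\xi(x)=0$, and $a'>1$ if $\xi(x)=1$. The test function $\tilde a=c+\log[(z-y)/z]$ corresponds to the indicator function of $[0,y]$ and has slope $(1-x)y/(y-x)$ at $x$. This slope covers $(-\infty,0)$ for $y\in(0,x)$, and $(1,\infty)$ for $y\in(x,1)$. We can thus choose $c$ and $y$ so that $\tilde a=a$ and $\tilde a'=a'$ at $x$. Then $\pi_a$ and $\pi_{\tilde a}$ have the same sign at $x$, and $\Psi^\eps[a]-\Psi^\eps[\tilde a]=\lambda^\eps(a''-\tilde a'')$ is real there. By \eqref{Test}, $\Im h(x)\ge0$.

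Only finitely many points $x_0$ remain. By the Phragm\'en-Lindel\"of theorem in a half-disc, it suffices to show at each of them that
\begin{equation}\label{PL}
\Im h(z)\ge-C-o\big(|z-x_0|^{-1}\big),\qquad z\to x_0,\ z\in\C^+.
\end{equation}

\subsection{Jumps}
By \eqref{c2}, $c_2(\sigma,\cdot)$ is bounded on $\R$ for each real $\sigma$. Together with \eqref{Exp} and dominated convergence, this gives
\[
c_2^\eps=o(e^{|\Re a|}),\qquad c_1^\eps,c_0^\eps=O(e^{|\Re a|}),\qquad\Re a\to\pm\infty,
\]
uniformly for bounded $\sigma$ and $\Im a$. By Cauchy's estimates, the same holds for their derivatives in $a$.

Let $x_0$ be a jump and let $r=|z-x_0|$. Choose a test function $\tilde a$ which has the same $\xi$ as $a$ near $x_0$. Then $a-\tilde a$ is holomorphic and symmetric near $x_0$, and we adjust the constant so that it vanishes at $x_0$. We have $e^{|\Re a|}=O(1/r)$ and $a'=O(1/r)$, while $a-\tilde a=O(r)$ and its derivatives are bounded. Hence
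\[
\Psi^\eps[a]-\Psi^\eps[\tilde a]=o(r^{-2}).
\]
Now $\pi_a=O(r)$, and $\pi_a\Psi^\eps[\tilde a]$ is Pick near $x_0$ by \eqref{Test}. This proves \eqref{PL}.

\subsection{Endpoints}
By reflection, we only consider $x_0=1$, that is, $s=0$. Assume first that $\xi=0$ near $1$. For the test functions $t_j=c+\log(1+js)$, $j=0,1,2$, the polynomial and the measure in \eqref{Cone} are $O(e^{|c|})$, since $\Psi[t_j]$ is so on $|z|\ge R$. As $\pi_{t_j}(1)\ne0$, we get $|\Psi[t_j]|\le Ce^{|c|}/s$ for $0<s\le1$. The slopes $js/(1+js)$ are $O(s)$ and differ from each other by at least $s/6$, and $\lambda t_j''$ is bounded. Interpolation gives
\[
|c_k(\sigma,a)|\le Ce^{|a|}s^{-1-k},\qquad0<s\le1,\quad a\in\R,\quad k=0,1,2.
\]
With \eqref{Exp}, it follows that $c_k^\eps$ and $\partial_ac_k^\eps$ are $O(|s|^{-1-k})$ as $\Re\sigma\to-\infty$, uniformly for bounded $a$ and $\Im\sigma$.

Near $s=0$ we have $a=a_0+a_1s+O(s^2)$ with $a_1>0$. Take $\tilde a=a_0+\log(1+a_1s)$. Then $a'=O(s)$, while $a-\tilde a$ and its $\sigma$-derivatives are $O(s^2)$. So $\Psi^\eps[a]-\Psi^\eps[\tilde a]$ is bounded near $z=1$, and \eqref{PL} follows from \eqref{Test}.

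If $\xi=1$ near $1$, we apply the same argument to the unknown $\sigma-a$. This substitution preserves the form \eqref{PsiForm}, the test functions and the bounds just used, and it replaces $\gamma_\eps$ by another Gaussian density.

We have shown that $\Psi^\eps[a]\in\T_a$. As $\eps\to0$, the Taylor coefficients at $\sigma=0$ converge to those of $\Psi[a]$. By Lemma \ref{Tan}, the maximum principle holds at $a$. The remaining finitely supported measures, including $\delta_0$ and $\delta_1$, are covered by condition (2). Lemma \ref{Via} completes the proof of Theorem \ref{Th1}.

\section{Global characteristic curves: proof of Theorem \ref{Th2}}
By Theorem \ref{Th1}, we may assume in both directions that $U,V$ are holomorphic near $\Omega$. Any solution then satisfies \eqref{Tr} on the whole of $D$, by analytic continuation. A solution of $\dot\sigma=U(\sigma,K_t(\sigma))$ therefore lifts to a characteristic curve. Consequently, a characteristic curve issued from the graph of $K_0$ stays on the graph of $K_t$ as long as it exists. In logarithmic coordinates, \eqref{Char} reads
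\[
\dot\sigma=U,\qquad\dot a=-\frac{V}{w(1-w)}.
\]

\subsection{The three inequalities are necessary}
Conditions (II) and (III) state that $\Psi[a]\in\T_a$ for $a=c$ and for $a=\sigma+c$. They follow from Lemmas \ref{Via} and \ref{Tan}.

To prove (I), fix $\theta\in(0,1)$ and $c\in\R$, and recall that $\psi=\tanh(\sigma/4)$. By \eqref{Pert}, the functions
\[
a_0=\theta\sigma+c+\kappa\psi^j,\qquad j\ge0,
\]
belong to $\E$ for real $\kappa$ in an interval around $0$ which does not depend on $j$. For small $t>0$, the characteristic flow at time $-t$ is a map $(F_1,F_2)$ close to the identity near $(\sigma,a)=(0,c)$. Near $\sigma=0$, the solution $a_t$ is determined by
\[
F_2(\sigma,a_t)=a_0\big(F_1(\sigma,a_t)\big).
\]
It is thus holomorphic and bounded in $(\kappa,\sigma)$ on a polydisc, uniformly in $j$, and
\[
\partial_\kappa a_t{}_{|\kappa=0}=W_t\cdot(\psi\circ\omega_t)^j,\qquad W_t=\frac{1}{\partial_aF_2-\theta\,\partial_aF_1},\quad\omega_t=F_1,
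\]
the right-hand sides being evaluated along the solution with $\kappa=0$.

For real $\kappa$, admissibility gives $a_t\in\E$, and these functions form a locally bounded family by \eqref{xi}. By Lemma \ref{Ber}, the functions $W_t(\psi\circ\omega_t)^j$ extend to $\Sigma$ and are locally bounded there, uniformly in $j$. As $W_t\not\equiv0$, the function $\psi\circ\omega_t$ extends meromorphically and has modulus at most one. So $\omega_t$ extends to a symmetric holomorphic self-map of $\Sigma$. The maximum principle for bounded harmonic functions gives $\Im\omega_t\le\Im\sigma$ in the upper half of $\Sigma$.

The functions $(\sigma-\omega_t)/t$ therefore belong to the cone $\T_c$ of a constant. As $t\to0$, they converge near $\sigma=0$ to the restriction of $U$ to the graph of $\theta\sigma+c$. By Lemma \ref{Tan}, this restriction has non negative imaginary part on $\C^+$. These graphs cover a dense subset of $\Omega$, whence (I).

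\subsection{The three inequalities are sufficient}
We first show that characteristic curves issued from $\Omega$ remain in $\Omega$. Over $\C^+$, this set is defined by
\[
-\Im w\ge0,\qquad\Im\big(sw(1-\overline w)\big)\ge0.
\]
The differentials of these two functions do not vanish on the corresponding faces, and they are independent at the corners $w=0,1$. By (II), (III) and continuity, the derivative of each function along \eqref{Char} is non negative on its face. The vector field thus lies in the tangent cone of $\Omega$ at every point. A locally Lipschitz field with this property leaves a closed set forward invariant (\cite{Bre}). By (I), $\Im\sigma$ does not decrease, so $z$ stays in $\C^+$. The lower half-plane follows by symmetry, and the real points of $\Omega$ by continuity.

Next, (I) gives for every $\mu\in\Pb$
\begin{equation}\label{URep}
U(z,K_\mu(z))=c_\mu+\int_0^1\frac{\nu_\mu(dx)}{x-z},\qquad\nu_\mu\ge0,\quad c_\mu\in[-C,C].
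\end{equation}
For $x\in[0,1]$, the field $\dot z=z(z-1)/(x-z)$ does not increase $d$. Indeed, it equals $1-x-z+x(1-x)/(z-x)$, so it decreases $|\Im z|$. For $\Re z\ge1$ it decreases $|z-1|$, because $\Re[z/(z-x)]>0$, and the case $\Re z\le0$ is symmetric. The field $c_\mu z(z-1)$ changes $\log d$ at a bounded rate when $d\le1$. Every point of $\Omega$ lies on some graph, so along a characteristic curve in $\Omega$,
\begin{equation}\label{Back}
\min(1,d(z_r))\ge e^{-C(t-r)}\min(1,d(z_t)),\qquad0\le r\le t.
\end{equation}

Fix $\mu\in\Pb$. The set $\{(t,z_0):z_0\in D_t\}$ is open in $[0,\infty)\times D$. If $(t,z_t)$ stays in a compact subset of $[0,\infty)\times D$, then by \eqref{Back} the whole curve stays in a compact subset of $\Omega$, and a limit of such curves is again one. Hence the map $(t,z_0)\mapsto(t,z_t)$ is proper. It is holomorphic in $z_0$, so its fibres are finite. By Rouch\'e's theorem, their cardinality, counted with multiplicity, is locally constant. It equals one at $t=0$, and therefore everywhere.

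Thus $z_0\mapsto z_t$ is a conformal bijection from $D_t$ onto $D$. The function defined by $K_t(z_t)=w_t$ is holomorphic on $D$ and solves \eqref{Tr}. Its graph lies in $\Omega$, so $K_t=K_{\mu_t}$ for some $\mu_t\in\Pb$ by \eqref{CharK}. Uniqueness follows from the remark opening this section. Theorem \ref{Th2} is proved.

\subsection{Conservation laws: proof of Corollary \ref{Cor1}}
Here $z(z-1)U=-(z-w)^2\partial_wH$. Set
\[
u_t(z)=\int\log(z-x)\,(\mu_t-\tilde\mu_t)(dx),\qquad U_t(z)=\int_0^1U\big(z,K_{r\mu_t+(1-r)\tilde\mu_t}(z)\big)\,dr.
\]
Both functions are holomorphic on $D$. Near infinity, $\partial_tu_t$ equals $H(z,K_{\mu_t})-H(z,K_{\tilde\mu_t})$ up to a real function of $t$, and this difference is $-U_t\,\Dd u_t$. By analytic continuation, $\Im u_t$ is constant along the solutions of $\dot\sigma=U_t$. As $U_t$ has the form \eqref{URep}, the estimate \eqref{Back} shows that these solutions can be run backward to time $0$. By symmetry, they do not cross the real axis. Hence the supremum of $\Im u_t$ over $\C^+$ does not increase. Finally, $\Im u_t/\pi$ is the Poisson integral of $x\mapsto(\mu_t-\tilde\mu_t)((x,\infty))$, and the corollary follows.

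\subsection{Back to the free Jacobi process}
For equation \eqref{Jac}, one finds
\[
U=-\frac{\alpha-\beta}{z}-\frac{1-\alpha-\beta}{z-1}-\frac{2\beta}{z-w},\qquad V=\alpha-w+2\beta\,\frac{w(1-w)}{z-w}.
\]
Condition (II) is clear, and (I) holds if and only if $\beta\le\min(\alpha,1-\alpha)$. In that case (III) holds as well, since
\[
U+\frac{V}{w(1-w)}=-\frac{\alpha-\beta}{z}-\frac{1-\alpha-\beta}{z-1}+\frac{\alpha}{w}-\frac{1-\alpha}{1-w}.
\]
So \eqref{Jac} is admissible exactly when $\beta\le\min(\alpha,1-\alpha)$, that is, when the ranks force no atom.

For equal ranks, this means $\alpha\le1/2$. If $\alpha>1/2$, removing the forced atom as in \cite{DH} gives the equation of parameter $1-\alpha$, and changes neither the initial value $\delta_1$ nor the curves $z_t$. The local inverse $J^{(\alpha)}_{4\alpha t}$ of \cite[Theorem 1]{DH} satisfies, in our variables,
\[
\big[J^{(\alpha)}_{4\alpha t}(1/z_t)\big]^2=\left(\frac{1-2\alpha}{2\alpha}\right)^2+\frac{1-\alpha}{\alpha}\,\frac{z_0}{z_0-1}.
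\]
By Theorem \ref{Th2}, its square extends to a univalent function on $\C\setminus[1,\infty)$, for every $\alpha\in(0,1)$ and every $t>0$.

\section{The Nica-Speicher semi-group: proof of Theorem \ref{Th3}}
In terms of $K$, equation \eqref{NSeq} reads $\partial_tK=(z-K)\partial_zK$. Its characteristic field is $(w-z)\partial_z$.

Two admissible first order flows commute if and only if their characteristic fields do. Indeed, by Theorem \ref{Th2} the flows act on graphs through the fields, which gives one implication. Conversely, a real point of $\Omega$ with $0<w<1$ is a transversal intersection of two graphs, for instance those of $a=c$ and $a=\sigma+c'$. If the flows commute on $\Pb$, then for small times the two compositions of the local flows send these graphs to the same two curves. They therefore send the intersection point to the same point. The Lie bracket thus vanishes on a real open set, and hence identically.

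In the coordinates $(\log(z-w),w)$, the field $(w-z)\partial_z$ is a translation in the first variable. A field commutes with it if and only if $\dot w$ and $(\dot z-\dot w)/(z-w)$ depend only on $w$. This is the form \eqref{Comm}, for which
\[
U=-\frac{A(w)}{z}-\frac{B(w)}{z-1},\qquad\frac{V}{w(1-w)}=\frac{A(w)}{w}-\frac{B(w)}{1-w}.
\]

Assume that this equation is admissible. As $z\in\C^+$ tends to $x\in(0,1)$, the fibres of $\Omega$ exhaust the lower half-plane, so $A$ and $B$ extend to it. For $\Im w<0$, condition (I) gives in the limit
\[
-\frac{\Im A(w)}{x}+\frac{\Im B(w)}{1-x}\ge0,\qquad0<x<1.
\]
Hence $\Im A\le0\le\Im B$ in the lower half-plane. For $w\in[0,1]$, condition (I) near $z=0$ and $z=1$ gives $A(w),B(w)\ge0$.

Conversely, let $A,B$ be as in the theorem. Unless $B=0$, the function $\log B(1/(1+e^a))$ of the variable $a\in\Sigma$ belongs to $\E$, and the same holds for $-\log A$ unless $A=0$. By \eqref{Tube}, on the part of $\Omega$ lying over $\C^+$ we have
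\[
-\Im\sigma\le-\Im a\le\arg A\le0\le\arg B\le\Im a\le\Im\sigma.
\]
Consequently, every term in the two sums
\[
U=sA-A+B-s^{-1}B,\qquad U+\frac{V}{w(1-w)}=sA+e^aA-s^{-1}B-e^{-a}B
\]
has non negative imaginary part. This proves (I) and (III). Condition (II) holds because $V(z,y)$ is real. Theorem \ref{Th3} is proved.

\section{Going beyond the interval: the unit circle}
The Herglotz transform of a probability measure on the unit circle can be written as $(1+zf)/(1-zf)$. This identifies such measures with the holomorphic maps $f$ from the unit disc $\mathbb D$ to $\overline{\mathbb D}$. Measures with $m+1$ atoms and no other mass correspond to Blaschke products of degree $m$. For instance, the free unitary Brownian motion solves
\[
\partial_tf=-\frac12\,\frac{1+zf}{1-zf}\,(f+z\partial_zf).
\]
In this section, we assume from the start that the equation is globally analytic.

\begin{teo}\label{Th4}
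Let $\Phi$ be holomorphic near $\mathbb D\times\overline{\mathbb D}\times\C^n$. Every probability measure on the circle starts a solution of $\partial_tf=\Phi(z,f,\dots,\partial_z^nf)$ made of probability measures if and only if
\begin{enumerate}
\item $\Phi[f]=-z^2\varrho(z)\,\partial_z^2f+\Phi_2(z,f)(\partial_zf)^2+\Phi_1(z,f)\,\partial_zf+\Phi_0(z,f)$, where $\varrho$ is a trigonometric polynomial of degree at most two, non negative on the circle;
\item $\limsup_{|z|\to1}\Re(\Phi[f]/f)\le0$ for every Blaschke product $f$ of degree at most one.
\end{enumerate}
\end{teo}
\begin{proof}
The proof of Lemma \ref{Via} applies with trigonometric polynomials. Let $f$ be a finite Blaschke product. The velocity of the Herglotz transform is $2z\Phi[f]/(1-zf)^2$. On the circle, the function $-(1-zf)^2/(zf)=|1-zf|^2$ vanishes exactly at the atoms, to order two. The product of these two functions is $-2\Phi[f]/f$. As in Lemma \ref{Tan}, the maximum principle at $f$ is therefore the inequality in (2), and it defines a closed convex cone of velocities.

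Average $\Phi$ over the rotations $f\mapsto e^{iv}f(e^{-iu}\,\cdot)$ against Fej\'er kernels in $u$ and $v$. The monomial $z^m\prod_k(\partial_z^kf)^{m_k}$ has frequency $(m-\sum km_k,\sum m_k-1)$, and each frequency is shared by finitely many monomials. The averages $\Phi^N$ are thus polynomials. They converge to $\Phi$, and they satisfy the maximum principle at $f$ whenever $\Phi$ does at all rotations of $f$.

For necessity, use a Cayley coordinate $x$ in which the disc is $\C^+$, and put $a=-i\log f$ and $F[a]=-i\Phi^N[f]/f$. Multiply $f$ by the Blaschke factor $(x-x_0-i\eta)/(x-x_0+i\eta)$. This gives functions $a^\eta$ with properties (A) and (B) of Section \ref{Blow}, the quadratic polynomial being $(x-x_0)^2+\eta^2$. Moving the zeros of $f$ gives the analogue of (J). The three choices made in that section show that $\Phi^N$ has the form in (1), with a coefficient $\lambda^N(z,f)$ of $\partial_z^2f$ such that $-z^{-2}\lambda^N\ge0$ for $|z|=|f|=1$. A polynomial in $f$ which is real on the circle is constant, so $\lambda^N$ depends only on $z$. Being real on the circle, $z^{-2}\lambda^N$ then has degree at most two. Letting $N\to\infty$ gives (1).

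For sufficiency, let $f$ be a non constant finite Blaschke product and let $|z|=1$. Some automorphism $\tilde f$ of the disc has the same value and the same derivative as $f$ at $z$. Since $|f|=|\tilde f|=1$ on the circle, the number $z^2(\partial_z^2f-\partial_z^2\tilde f)/f$ is purely imaginary at $z$. Hence
\[
\Re\big(\Phi^N[f]/f\big)(z)=\Re\big(\Phi^N[\tilde f]/\tilde f\big)(z)\le0.
\]
The maximum principle thus holds for $\Phi^N$ at every finitely supported measure, and it passes to the limit $N\to\infty$.
\end{proof}

\end{document}
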